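# The Order of Newton's Method for Normalized Equilibria: An Exact Criterion and Slow Convergence on Intersections of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Von Heusinger, Kanzow and Fukushima compute normalized equilibria of a generalized Nash game by applying Newton's method to a regularized fixed point equation. They prove quadratic convergence under a constant rank condition, and local one-step termination for strongly monotone quadratic games with linear constraints. We ask what determines the order of this method, and what the order is for convex quadratic constraints. Under a second-order condition, we show that the error after a step is comparable, up to the usual Taylor remainder, to the distance from the equilibrium to a tangent space of the active constraints. This gives a condition on the constraints that is necessary and sufficient for a one-step error bound of prescribed order in (1, 2] to hold for all sufficiently smooth games satisfying the second-order condition. Two convex quadratic constraints with a Slater point always give order 3/2, and this bound is sharp. Three ellipsoids admit no dimension-independent order greater than one. Finally, with more ellipsoids, we construct strongly monotone quadratic two-player games in which all Newton sequences from an open set of starting points converge with an R-order arbitrarily close to one, although the fixed point map is smooth at every iterate.

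**Key Words:** Generalized Nash equilibrium problem; Normalized equilibrium; Computable generalized Jacobian; Order of convergence; Whitney condition; Intersection of ellipsoids; Semismoothness

## 1 Introduction

We study a game of $N$ players in which player $\nu$ selects $x^\nu\in\mathbb R^{n_\nu}$ and, given the decisions $x^{-\nu}$ of the others, solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad (x^\nu,x^{-\nu})\in X .$$

The convex set $X\subseteq\mathbb R^n$ is common to all players. Following Rosen [15], an equilibrium is called *normalized* (a NoE) if all players can use the same Lagrange multipliers.

Von Heusinger, Kanzow and Fukushima [10] describe the NoEs as fixed points of a single-valued map $y_\alpha$. They solve $y_\alpha(x)=x$ by Newton's method, using the computable generalized Jacobian of Sun, Fukushima and Qi [16]. Their analysis uses the constant rank constraint qualification (CRCQ) to make $y_\alpha$ piecewise smooth, as in [14]. A globalization is given in [5]. The Newton step itself, however, is meaningful without CRCQ. For strongly monotone quadratic games with linear constraints, it lands exactly on the solution from any nearby point [10, Proposition 4.6]. What happens if the half-spaces are replaced by ellipsoids? More generally, which property of $X$ decides how fast this method is?

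We give three answers. Here "order $p$" refers to the one-step estimate $\|x^+-x^*\|=O(\|x-x^*\|^p)$.

1. **An exact criterion (Theorem 3.4).** Let $p\in(1,2]$, and let the data have locally Lipschitz second derivatives. The method has order $p$ at $x^*$ for all games satisfying a second-order condition if and only if two things hold: Abadie's condition near $x^*$, and a Whitney-type condition of order $p$ on the edges of $X$. A corresponding statement holds for the superlinear estimate with $C^2$ data. The convergence theorem of [10] is a special case.

2. **Two versus three quadratic constraints (Theorem 4.1, Corollary 4.2).** Under Slater's condition and the same hypotheses on the game, two convex quadratic constraints give order $3/2$ in every dimension, and this cannot be improved. For each $n\ge4$ there are three ellipsoids in $\mathbb R^n$ for which every order above $1+1/(n-1)$ fails.

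3. **Slow Newton sequences (Theorem 5.1).** For each $K\ge2$ there is a strongly monotone quadratic two-player game, with $K(K+5)/2$ convex quadratic constraints and a Slater point, in which an open set of starting points produces sequences of R-order exactly $(K+1)^{1/K}$.

The closest earlier results concern semismoothness. Bolte, Daniilidis and Lewis [1] proved that tame Lipschitz maps are semismooth, with a positive order in the semialgebraic case; see also [4]. Chen, Ma and Sun [3] showed that projections onto spectrahedra can have arbitrarily small order of semismoothness, using a growing number of $2\times2$ matrix inequalities. Our second result shows that three ellipsoids with a common interior point already suffice, and that for two ellipsoids the exact worst order of semismoothness is $1/2$. Examples of this kind concern a single step, and leave open whether Newton's method keeps returning to the bad points. Our third result shows that it can.

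The geometric condition below is a quantitative form of Whitney's condition (b) [17]. Related conditions appear in the analysis of superlinear methods in [2, 9]. Our lower bounds concern the method of [10], not the games themselves: other Newton-type methods are known to converge fast at degenerate solutions, see for example [8].

Section 2 recalls the method. Section 3 proves the criterion, Section 4 applies it to quadratic constraints, and Section 5 constructs the slow sequences. Section 6 contains final remarks.

We write $P_X$ for the Euclidean projection onto $X$, $N_X(y)$ for the normal cone, and $\partial P_X$ for Clarke's generalized Jacobian. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. The letter $c$ denotes positive constants that may change from line to line.

## 2 Normalized Equilibria and the Newton Step

The following assumption is in force throughout.

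**Assumption 2.1** *The set $X=\{x\mid g_i(x)\le0,\ i=1,\dots,m\}$ is nonempty, and each $g_i:\mathbb R^n\to\mathbb R$ is convex and $C^2$. Each $\theta_\nu:\mathbb R^n\to\mathbb R$ is $C^2$ and convex in $x^\nu$.*

Fix $\alpha>0$ and put

$$\psi(x,y):=\sum_{\nu=1}^N\Big[\theta_\nu(y^\nu,x^{-\nu})+\frac\alpha2\|y^\nu-x^\nu\|^2\Big],\qquad y_\alpha(x):=\operatorname*{argmin}_{y\in X}\psi(x,y).$$

Adding the optimality conditions at two points $x,\bar x$ gives, with $\bar y=y_\alpha(\bar x)$,

$$\alpha\|y_\alpha(x)-\bar y\|\le\|\nabla_y\psi(x,\bar y)-\nabla_y\psi(\bar x,\bar y)\|=O(\|x-\bar x\|). \tag{1}$$

Let $\mathcal M(x)$ be the set of Lagrange multipliers of the problem defining $y_\alpha(x)$. A point $x^*$ is a NoE if and only if $y_\alpha(x^*)=x^*$ and $\mathcal M(x^*)\ne\emptyset$. For $y\in X$ let $I(y):=\{i\mid g_i(y)=0\}$, and define

$$T^J(y):=\{d\mid\nabla g_i(y)^Td=0\ \ \forall i\in J\},\qquad L(y):=T^{I(y)}(y).$$

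For convex inequalities, *Abadie's condition* at $y$ says that $N_X(y)$ is the cone generated by the active gradients. It follows from Slater's condition and also from CRCQ [12]. Where it holds, $L(y)$ is the lineality space of the tangent cone of $X$, and so does not depend on the description of $X$.

Write $y=y_\alpha(x)$. As in [10], $\mathcal B(x)$ is the family of all $J\subseteq I(y)$ such that the gradients $\nabla g_i(y)$, $i\in J$, are linearly independent and some $\lambda\in\mathcal M(x)$ is supported in $J$. This $\lambda$ is determined by $J$. By Carathéodory's theorem, $\mathcal B(x)\ne\emptyset$ whenever $\mathcal M(x)\neq\emptyset$. For $J\in\mathcal B(x)$ put

$$A:=-\nabla^2_{yx}\psi(x,y),\qquad C:=\nabla^2_{yy}\psi(x,y)+\sum_{i\in J}\lambda_i\nabla^2g_i(y),\qquad T:=T^J(y).$$

Then $C\succeq\alpha I$. The *computable generalized Jacobian* consists of the matrices $H_J(x)$, $J\in\mathcal B(x)$, characterized by

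$$H_J(x)v\in T,\qquad CH_J(x)v-Av\in T^\perp\qquad\forall v\in\mathbb R^n. \tag{2}$$

This is formula (18) of [10] in a different form. The Newton step for $y_\alpha(x)-x=0$ is the solution $x^+$ of $x^+=y+H_J(x)(x^+-x)$. Equivalently,

$$x^+-y\in T,\qquad C(x^+-y)-A(x^+-x)\in T^\perp. \tag{3}$$

Let $M:=\nabla^2_{yy}\psi+\nabla^2_{yx}\psi$, so that $M(x,x)$ is the Jacobian of $\Theta(x):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N$. Put

$$W:=C-A=M(x,y)+\sum_{i\in J}\lambda_i\nabla^2g_i(y).$$

System (3) has a unique solution if $d^TWd\ne0$ for all nonzero $d\in T$. We use the following second-order condition at a NoE $x^*$.

**Assumption 2.2** *For every $\mu\in\mathcal M(x^*)$ and every nonzero $d\in T^{\operatorname{supp}(\mu)}(x^*)$,*

$$d^T\Big(M(x^*,x^*)+\sum_i\mu_i\nabla^2g_i(x^*)\Big)d\ne0 .$$

This holds whenever $\Theta$ is strongly monotone.

**Remark 2.3** Under CRCQ, Assumption 2.2 follows from Assumption 4.1 of [10]. Indeed, let $\mu,d$ be as above and $S:=\operatorname{supp}(\mu)$. There is $\mu'\in\mathcal M(x^*)$ whose support $J$ lies in $S$ and belongs to $\mathcal B(x^*)$. The assumption of [10] gives the required inequality for $\mu'$. By the constant rank theorem, $d$ is tangent to a $C^2$ curve through $x^*$ on which all $g_i$, $i\in S$, vanish. Differentiating twice along this curve and using $\sum_i(\mu_i-\mu_i')\nabla g_i(x^*)=0$ gives $\sum_i(\mu_i-\mu'_i)\,d^T\nabla^2g_i(x^*)d=0$. ◊

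## 3 A Criterion for the Order of Convergence

Fix $\bar x$ and $\bar y:=y_\alpha(\bar x)$, and write $y:=y_\alpha(x)$ and $r:=\|x-\bar x\|$. The symbol $\varepsilon(r)$ denotes a term that is $o(r)$, and is $O(r^2)$ if all second derivatives of the data are locally Lipschitz. All estimates are uniform in $J$.

We first show that the multipliers used by the method are bounded without any constraint qualification. Part (a) is in the spirit of Li's analysis of convex inequalities [13].

**Lemma 3.1** *(a) Let $y\in X$ be close to $\bar y$, and let $J\subseteq I(y)$ index linearly independent gradients at $y$. Then $J\subseteq I(\bar y)$, and no nontrivial nonnegative combination of the vectors $\nabla g_i(\bar y)$, $i\in J$, vanishes.*

*(b) For $x$ near $\bar x$ and $J\in\mathcal B(x)$, the associated multiplier $\lambda$ is bounded, and there is $\mu\in\mathcal M(\bar x)$ supported in $J$ with $\|\lambda-\mu\|=O(r)$. Moreover,*

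$$P_T\big[C(y-\bar y)-A(x-\bar x)\big]=\varepsilon(r). \tag{4}$$

**Proof.** (a) The inclusion follows from continuity. Suppose $\sum_{i\in J}\beta_i\nabla g_i(\bar y)=0$ with $\beta\ge0$. The convex function $\sum_{i\in J}\beta_ig_i$ then has minimum value zero, attained at $\bar y$. It also vanishes at $y$, so its gradient at $y$ is zero. Hence $\beta=0$.

(b) By (a) and compactness, $\|\sum_{i\in J}\lambda_i\nabla g_i(y)\|\ge c\|\lambda\|$ for $x$ near $\bar x$. The left side equals $\|\nabla_y\psi(x,y)\|$, so $\lambda$ is bounded.

There are finitely many index sets. After shrinking the neighbourhood, every $J$ that occurs in it also occurs along a sequence converging to $\bar x$. Passing to the limit along that sequence shows that the polyhedron

$$\Big\{\mu\ge0\ \Big|\ \operatorname{supp}(\mu)\subseteq J,\ \ \nabla_y\psi(\bar x,\bar y)+\sum_i\mu_i\nabla g_i(\bar y)=0\Big\}\subseteq\mathcal M(\bar x)$$

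is nonempty. By (1), $\lambda$ satisfies the defining system up to $O(r)$. Hoffman's error bound [11] provides $\mu$.

The map $\ell(x',y'):=\nabla_y\psi(x',y')+\sum_i\mu_i\nabla g_i(y')$ vanishes at $(\bar x,\bar y)$, and

$$\ell(x,y)=\sum_{i\in J}(\mu_i-\lambda_i)\nabla g_i(y)\in T^\perp.$$

Expanding $\ell$ around $(x,y)$ and using $\|\lambda-\mu\|=O(r)$ gives $C(y-\bar y)-A(x-\bar x)=\ell(x,y)+\varepsilon(r)$. This proves (4). □

The following two-sided estimates are the basis of everything else.

**Proposition 3.2** *For $x$ near $\bar x$ and $J\in\mathcal B(x)$, let $\delta_J:=\operatorname{dist}(\bar y,\ y+T^J(y))$.*

*(a) We have $\delta_J\le\|y-\bar y-H_J(x)(x-\bar x)\|\le c\,\delta_J+\varepsilon(r)$.*

*(b) If $\bar x=x^*$ is a NoE satisfying Assumption 2.2, then (3) has a unique solution, and*

$$\delta_J\le\|x^+-x^*\|\le c\,\delta_J+\varepsilon(r).$$

**Proof.** (a) Let $w:=y-\bar y-H_J(x)(x-\bar x)$. By (2) and (4), $\|P_{T^\perp}w\|=\delta_J$ and $P_TCw=\varepsilon(r)$. Since $C$ is bounded and $C\succeq\alpha I$, it follows that $\|P_Tw\|\le c\,\delta_J+\varepsilon(r)$.

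(b) We claim that $|d^TWd|\ge c\|d\|^2$ for all $d\in T$. Otherwise there are $x^k\to x^*$, a fixed $J\in\mathcal B(x^k)$, and unit vectors $d^k\in T^J(y_\alpha(x^k))$ along which $d^TWd$ tends to zero. By Lemma 3.1 we may pass to limits $\mu\in\mathcal M(x^*)$ and $d\in T^J(x^*)$ with $\operatorname{supp}(\mu)\subseteq J$. This contradicts Assumption 2.2.

Thus $x^+$ exists and is unique. For $w:=x^+-x^*$, relations (3) and (4) give $\|P_{T^\perp}w\|=\delta_J$ and $P_TWw=\varepsilon(r)$. We conclude as in (a). □

If $J\subseteq I(y)\cap I(\bar y)$, then $\nabla g_i(y)^T(y-\bar y)=O(\|y-\bar y\|^2)$ for $i\in J$. Hence

$$\delta_J=O(\|y-\bar y\|^2)\quad\text{if the gradients indexed by $J$ are linearly independent at }\bar y. \tag{5}$$

In general $\delta_J$ can be much larger.

**Definition 3.3** *For $\bar y,y\in X$ let $\delta(y):=\operatorname{dist}(\bar y,\ y+L(y))$. The constraints are* edge regular *at $\bar y$ if $\delta(y)=o(\|y-\bar y\|)$ as $y\to\bar y$ in $X$. They have* edge order *$p$ at $\bar y$ if $\delta(y)=O(\|y-\bar y\|^p)$.*

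Under Abadie's condition, edge regularity says that $v^T(y-\bar y)=o(\|v\|\,\|y-\bar y\|)$ for $v$ in the *linear span* of $N_X(y)$. Restricted to $v\in N_X(y)$, this is the semismooth\* property, which every closed convex set has [9].

Call $v\in N_X(y)$ *generic* if it lies in no proper subspace of $L(y)^\perp$ spanned by active gradients. There are finitely many such subspaces. So under Abadie's condition, generic normals of arbitrarily small length exist.

**Theorem 3.4** *Let $x^*\in X$ and $\alpha>0$. The following statements are equivalent.*

*(a) For every game on $X$ in which $x^*$ is a NoE satisfying Assumption 2.2, the family $\mathcal B(x)$ is nonempty for all $x$ near $x^*$, and $\|x^+-x^*\|=o(\|x-x^*\|)$ for every choice of $J\in\mathcal B(x)$.*

*(b) For the single game $\theta_\nu(x)=\frac12\|x^\nu-x^{*,\nu}\|^2$, one can choose $J\in\mathcal B(x)$ at each $x$ near $x^*$ so that $\|x^+-x^*\|=o(\|x-x^*\|)$.*

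*(c) Abadie's condition holds at all feasible points near $x^*$, and the constraints are edge regular at $x^*$.*

*Let $p\in(1,2]$, and suppose that the $g_i$ and the costs admitted in (a) have locally Lipschitz second derivatives. Then the equivalence also holds with $O(\|x-x^*\|^p)$ in (a) and (b), and edge order $p$ in (c).*

**Proof.** (c) ⇒ (a). By (1) and Abadie's condition, $\mathcal B(x)\ne\emptyset$ near $x^*$. Since $L(y)\subseteq T^J(y)$, we have $\delta_J\le\delta(y)$. Now apply Proposition 3.2 (b) and (1).

(a) ⇒ (b). The game in (b) has $M=I$, and $x^*$ is its NoE.

(b) ⇒ (c). Translate $x^*$ to the origin. Then $y_\alpha(x)=P_X(\kappa x)$ with $\kappa=\alpha/(1+\alpha)$. Let $y\in X$ and $v\in N_X(y)$ be small, and put $x:=(y+v)/\kappa$. Then $y_\alpha(x)=y$, and $\mathcal B(x)\neq\emptyset$ shows that $v$ is a nonnegative combination of active gradients. This is Abadie's condition at $y$.

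Now let $y\neq0$, and take $v$ generic with $\|v\|\le\|y\|$. Every $J\in\mathcal B(x)$ then satisfies $T^J(y)=L(y)$. By (3),

$$\delta(y)\le\|x^+\|,\qquad\text{while}\qquad\|x\|\le2\|y\|/\kappa .$$

Either estimate in (b) therefore passes to $\delta$. □

The estimates in (a) give local superlinear convergence, or local convergence of Q-order at least $p$, by the usual induction.

**Corollary 3.5** *Let $x^*$ be a NoE satisfying Assumption 2.2, and let Abadie's condition hold at all feasible points near $x^*$.*

*(a) If CRCQ holds at $x^*$, the method converges locally superlinearly. It converges quadratically if the second derivatives of the data are locally Lipschitz.*

*(b) If the $g_i$ are definable in an o-minimal structure near $x^*$, the method converges locally superlinearly.*

*(c) If the $g_i$ are real analytic near $x^*$ and the costs have locally Lipschitz second derivatives, the method has some order $p>1$.*

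**Proof.** (a) For $y$ near $x^*$, choose $J$ indexing a basis of the active gradients at $y$. By CRCQ these gradients are independent at $x^*$, so (5) gives edge order 2.

(b) We use a curve selection argument as in [1, 4]; the facts about definable sets can be found in [6]. Let $x^*=0$. If edge regularity fails, there are $\epsilon>0$ and a definable curve $y(s)\in X$ with $\|y(s)\|=s$ and $\delta(y(s))\ge\epsilon s$. For small $s>0$ this curve is $C^1$ and has a constant active set, so $y'(s)\in L(y(s))$. By the monotonicity theorem and l'Hôpital's rule, $y(s)/s$ and $y'(s)$ have the same limit as $s\downarrow 0$. Hence $\delta(y(s))\le\|y(s)-sy'(s)\|=o(s)$, a contradiction.

(c) For small $s$, the function $s\mapsto\sup\{\delta(y)/\|y\|\mid y\in X,\ 0<\|y\|\le s\}$, with $\sup\emptyset:=0$, is globally subanalytic. It tends to zero by the proof of (b). It is therefore $O(s^\gamma)$ for some $\gamma>0$ [6]. □

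By Remark 2.3, part (a) recovers [10, Theorem 4.5]. Part (b) requires no tameness of the costs.

Slater's condition and smoothness do not imply edge regularity. Take $g_{1,2}(u,t)=u^2\pm\eta\,e^{-1/u^2}\sin(1/u)-t$ with small $\eta>0$. Then $X$ has corners $y$ accumulating at the origin, and $\delta(y)=\|y\|$ at each of them.

The criterion also determines the order of semismoothness of the projection.

**Proposition 3.6** *Suppose that Slater's condition holds and the $g_i$ have locally Lipschitz second derivatives. Let $p\in(1,2]$ and $\bar y\in X$. If the constraints have edge order $p$ at $\bar y$, then*

$$\sup_{H\in\partial P_X(z)}\|P_X(z)-P_X(\bar z)-H(z-\bar z)\|=O(\|z-\bar z\|^p) \tag{6}$$

*at every $\bar z$ with $P_X(\bar z)=\bar y$. Conversely, (6) at $\bar z=\bar y$ implies edge order $p$ at $\bar y$.*

**Proof.** Lemma 3.1 and Proposition 3.2 (a) apply verbatim to $\psi(z,y)=\frac12\|y-z\|^2$, whose solution map is $P_X$. The sets $E_J:=\{z\mid J\in\mathcal B(z)\}$ cover $\mathbb R^n$, and $H_J$ is continuous on $E_J$. By (5) and Proposition 3.2 (a), $H_J(z)$ is the derivative of $P_X$ at $z\in E_J$ relative to $E_J$. Rademacher's theorem and the Lebesgue density theorem now show that, at almost every $z$, the Jacobian of $P_X$ equals $H_J(z)$ for some $J\in\mathcal B(z)$.

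Clarke's Jacobian is unchanged if a null set is omitted in its definition [7]. Hence every $H\in\partial P_X(z)$ is a convex combination of limits of matrices $H_J(z')$ with $z'\to z$ and $J\in\mathcal B(z')$. The first assertion follows from Proposition 3.2 (a).

For the converse, let $y\in X\setminus\{\bar y\}$ and $z:=y+v$, where $v\in N_X(y)$ is generic and $\|v\|\le\|y-\bar y\|$. By Lemma 3.1 (b) at the base point $z$, every $J$ occurring near $z$ supports a multiplier at $z$. Therefore $T^J(y)=L(y)$. It follows that every $H\in\partial P_X(z)$ has range in $L(y)$, and so $\delta(y)\le\|y-\bar y-H(z-\bar y)\|$. □

## 4 Two and Three Quadratic Constraints

A single convex constraint has edge order 2, by Lemma 3.1 (a) and (5). The next result treats two and three quadratic constraints.

**Theorem 4.1** *(a) Two convex quadratic constraints have edge order $3/2$ at every feasible point.*

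*(b) There are two ellipsoids in $\mathbb R^3$ with a common interior point whose constraints have no edge order $p>3/2$ at the origin.*

*(c) For every $n\ge4$, there are three ellipsoids in $\mathbb R^n$ with a common interior point whose constraints have no edge order $p>1+1/(n-1)$ at the origin.*

**Proof.** (a) Let $\bar y=0$, let $y\in X$ be small, and let $J$ index a basis of the active gradients at $y$. By (5) and Lemma 3.1 (a), only one case needs attention: $J=\{1,2\}$, with $\nabla g_1(0)$ and $\nabla g_2(0)$ nonzero and positively proportional. After scaling,

$$g_i(y)=\tfrac12y^TQ_iy-a^Ty,\qquad Q_i\succeq0,\qquad\|a\|=1 .$$

Put $R:=Q_1-Q_2$ and $t:=a^Ty$. Since both constraints are active,

$$y^TRy=0,\qquad t=\tfrac12y^TQ_1y,\qquad \nabla g_1(y)^Ty=t,\qquad\|Q_1y\|^2\le2\|Q_1\|\,t .$$

Decompose $\nabla g_1(y)=\rho Ry+\xi$ with $\xi\perp Ry$. The vectors $Ry$ and $\xi$ form an orthogonal basis of $L(y)^\perp$, so $\delta(y)=t/\|\xi\|$. It suffices to prove

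$$t\le c\,\|y\|\,\|\xi\|^2, \tag{7}$$

because then $\delta(y)\le(c\,t\|y\|)^{1/2}=O(\|y\|^{3/2})$.

Since $t\le\|y\|$, inequality (7) is clear when $\|\xi\|$ is bounded below. We may thus assume that $\eta:=Q_1y-\xi$ is as small as we wish. Let $R^+$ be the pseudoinverse of $R$. The vector $\eta-a=\rho Ry$ lies in the closed cone

$$\mathcal Z:=\{z\in\operatorname{range}R\mid z^TR^+z=0\}.$$

If $a\notin\mathcal Z$, this is impossible for small $\eta$. If $a\in\mathcal Z$, it gives $2a^TR^+\eta=\eta^TR^+\eta$. Also $|\rho|\,\|Ry\|=\|\eta-a\|\ge\frac12$. Consequently,

$$t=a^TR^+Ry=\frac{a^TR^+(\eta-a)}{\rho}=\frac{\eta^TR^+\eta}{2\rho}\le c\|y\|\,\|\eta\|^2\le c\|y\|\big(\|\xi\|^2+t\big).$$

For small $y$ this yields (7).

(b), (c) Let $k\ge1$, $x=(v_0,\dots,v_k,t)\in\mathbb R^{k+2}$ and $e:=(0,\dots,0,1)$. We use the constraints

$$g_0:=\|x\|^2-2t,\qquad g_j:=g_0+\tfrac12h_j,$$

where the $h_j$ are quadratic forms with $\|\nabla^2h_j\|\le2$ and $h_j(e)=0$. These define ellipsoids, and $e$ is a Slater point. For small $\epsilon>0$ we shall exhibit a common zero $\hat y=(1,O(\epsilon),\dots,O(\epsilon),\epsilon^{k+1})$ of the $h_j$, and a linear combination $\omega$ of their gradients at $\hat y$, such that $\omega=e+O(\epsilon^k)$.

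For $k=1$ take $h_1:=v_1^2-tv_0$, $\hat y:=(1,\epsilon,\epsilon^2)$ and $\omega:=-\nabla h_1(\hat y)=(\epsilon^2,-2\epsilon,1)$.

For $k\ge2$ take

$$h_1:=tv_0+\sum_{i=1}^kv_iv_{k+1-i},\qquad h_2:=\sum_{i=0}^kv_iv_{k-i},\qquad \hat y:=\Big(1,\epsilon,\dots,\epsilon^{k-1},-\frac{k-1}2\epsilon^k,\epsilon^{k+1}\Big).$$

Substitution gives $h_1(\hat y)=h_2(\hat y)=0$. Let $\omega:=\nabla h_1(\hat y)-\epsilon\nabla h_2(\hat y)$. Its $t$-component is 1, and its $v_i$-components vanish for $i\ge2$. Its $v_0$- and $v_1$-components are $k\epsilon^{k+1}$ and $-(k+1)\epsilon^k$.

In both cases, all constraints are active at $y:=2\epsilon^{k+1}\hat y/\|\hat y\|^2$, and $\|y\|\asymp\epsilon^{k+1}$. The vector $w:=\frac12\nabla g_0(y)+\omega=y-e+\omega$ lies in $L(y)^\perp$ and is $O(\epsilon^k)$. Euler's identity gives $\omega^Ty=0$, so $w^Ty=\frac12\|y\|^2$. Hence

$$\delta(y)\ge\frac{w^Ty}{\|w\|}\ge c\,\epsilon^{k+2}\asymp\|y\|^{1+1/(k+1)}. \qquad\square$$

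Recall that $P_X$ is $\gamma$-order semismooth at $\bar z$ if it is directionally differentiable there and (6) holds with $p=1+\gamma$. For semialgebraic $X$, directional differentiability is automatic [4]. Theorem 3.4 and Proposition 3.6 therefore give the following.

**Corollary 4.2** *(a) Let $X$ be given by two convex quadratic constraints with a Slater point. Then $P_X$ is $\frac12$-order semismooth everywhere. If the costs have locally Lipschitz second derivatives, Newton's method has order $3/2$ at every NoE satisfying Assumption 2.2. Neither exponent can be improved in general.*

*(b) For the three ellipsoids of Theorem 4.1 (c), $P_X$ is not $\gamma$-order semismooth at the origin for any $\gamma>1/(n-1)$. For the game $\theta_\nu=\frac12\|x^\nu\|^2$ on this set, no rule for choosing $J$ gives a one-step estimate of order $p>1+1/(n-1)$.*

## 5 Slow Newton Sequences

The bad points in Section 4 are very special, and one might expect a Newton sequence to meet them only finitely often. We now show that this need not be so.

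**Theorem 5.1** *Let $K\ge2$, $\alpha>0$, $d:=K(K+5)/2$ and $\varrho:=(K+1)^{1/K}$. There is a two-player game with quadratic costs and strongly monotone $\Theta$, in which player 1 is restricted to an intersection of $d$ ellipsoids in $\mathbb R^{d+1}$ with a common interior point and player 2 is unconstrained, with the following property.*

*Its NoE $x^*$ lies in the closure of an open set $U$ such that, for every $x^0\in U$, Newton's method is well defined and*

$$\log\frac1{\|x^k-x^*\|}\asymp\varrho^{\,k}\qquad(k\to\infty).$$

*At every iterate, the problem defining $y_\alpha(x^k)$ satisfies linear independence of the active gradients and strict complementarity.*

Thus the R-order is exactly $\varrho$, and $\varrho\to1$ as $K\to\infty$. The last assertion implies that $y_\alpha$ is smooth near each iterate. The B-subdifferential, Clarke's Jacobian and the computable Jacobian therefore all produce the same sequence.

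The construction rests on a classical picture. On a one-dimensional edge, our Newton step will move approximately to the foot of the perpendicular from the solution to the tangent line, that is, to the *pedal curve* of the edge. The pedal of a curve $(s^q,s^{q+1},\dots)$ has size $s^{q+1}$. We build $K$ edges and let the game feed the pedal of each edge into the next one.

**The ellipsoids.** Split $u\in\mathbb R^d$ into blocks $q=1,\dots,K$, where block $q$ has the coordinates $u_{q,i}$, $q\le i\le2q+1$. Let $\beta_q(s)\in\mathbb R^d$ have entries $s^i$ in block $q$ and zeros elsewhere. With $b_q(u):=\sum_{l\ne q}u_{l,l}$, define

$$\begin{aligned}
h_{q,q}&:=u_{q,q}\,b_q(u)&&(q<K),\\
h_{q,i}&:=u_{q,i}u_{q,q+1}-u_{q,i+1}u_{q,q}+u_{q,i}\,b_q(u)&&(q<i<2q),\\
h_{q,i}&:=u_{q,i}-u_{q,q}u_{q,i-q}&&(i=2q,\ 2q+1).
\end{aligned}$$

These $d-1$ quadratic polynomials vanish on all the curves $\beta_q$. Let $h$ denote the map with these components.

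**Lemma 5.2** *For small $s>0$, the Jacobian $h'(\beta_q(s))$ has rank $d-1$ and kernel $\mathbb R\beta_q'(s)$. Its smallest nonzero singular value is at least $c\,s^{2q-1}$.*

**Proof.** The kernel contains $\beta_q'(s)$, whose $(q,q)$-entry is nonzero. It suffices to show that $\|w\|=O(s^{1-2q}\|f\|)$ whenever $w_{q,q}=0$ and $f=h'(\beta_q(s))w$.

For $l\ne q$ we have $f_{l,i}=s^qw_{l,i}$ if $i<2l$ and $(l,i)\neq(K,K)$, and $f_{l,i}=w_{l,i}$ if $i\ge2l$. If $q<K$, the missing entry $w_{K,K}$ is recovered from $f_{q,q}=s^qb_q(w)$. Thus all entries of $w$ outside block $q$ are $O(s^{-q}\|f\|)$.

Within block $q$ write $w_{q,i}=s^i\omega_i$, so that $\omega_q=0$. Then

$$\begin{aligned}
f_{q,i}&=s^{i+q+1}(\omega_i+\omega_{q+1}-\omega_{i+1})+s^ib_q(w)\qquad(q<i<2q),\\
f_{q,2q}&=s^{2q}\omega_{2q},\qquad f_{q,2q+1}=s^{2q+1}(\omega_{2q+1}-\omega_{q+1}).
\end{aligned}$$

The first line gives $\omega_{i+1}=\omega_i+\omega_{q+1}+O(s^{-3q}\|f\|)$. Summing, we get $\omega_{2q}=q\,\omega_{q+1}+O(s^{-3q}\|f\|)$. The second line now shows that $\omega_{q+1}$, and then every $\omega_i$, is $O(s^{-3q}\|f\|)$. Hence $w_{q,i}=O(s^{1-2q}\|f\|)$ for $i>q$. □

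Enumerate the components of $h$ as $h_1,\dots,h_{d-1}$, and put $h_0:=-\sum_{j\ge1}h_j$. For $\xi=(u,t)\in\mathbb R^{d+1}$ let

$$g_j(\xi):=\tfrac12(\|\xi\|^2-1)+\eta\,h_j(u),\qquad j=0,\dots,d-1,$$

where $\eta>0$ is so small that all Hessians are positive definite. The set $Z:=\{\xi\mid g(\xi)\le0\}$ is an intersection of $d$ ellipsoids with Slater point $0$. Summing the constraints shows that $Z$ lies in the unit ball. It contains $e:=(0,1)$, so $P_Z(2e)=e$. All constraints are active on the curves

$$\gamma_q(s):=(\beta_q(s),t_q(s)),\qquad t_q(s):=\sqrt{1-\|\beta_q(s)\|^2}.$$

**The game.** Let $B$ be a linear map on $\mathbb R^{d+1}$, to be chosen below, such that

$$Be=0,\qquad\|B\|\le\tfrac12,\qquad B\text{ maps block $q$ into block $q+1$ (cyclically)}. \tag{8}$$

Player 1 chooses $\xi\in Z$, player 2 chooses $w\in\mathbb R^{d+1}$, and

$$\theta_1:=\frac\alpha2\|\xi\|^2+\alpha\,\xi^T(w-2Bw-4e),\qquad\theta_2:=\frac\alpha2\|w-\xi\|^2 .$$

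The constant matrix $M$ has the quadratic form $\alpha(\|\xi\|^2+\|w\|^2-2\xi^TBw)$, which is positive definite. Thus $\Theta$ is strongly monotone, and every Newton step is well defined. For $x=(\xi,w)$ we have

$$y_\alpha(x)=\Big(P_Z(z(x)),\ \tfrac12(\xi+w)\Big),\qquad z(x):=\tfrac12(\xi-w)+Bw+2e .$$

The NoE is $x^*=(e,e)$. If linear independence and strict complementarity hold for the projection of $z=z(x)$, the Newton step reads

$$w^+=\xi^+,\qquad \xi^+=P_Z(z)+P_Z'(z)\,(B\xi^++2e-z). \tag{9}$$

In particular, $z(x^+)=B\xi^++2e$.

**Lemma 5.3** *Let $\zeta$ be real analytic near $0$, with values in block $q$, and suppose that $\zeta(\sigma)=2\beta_q(\sigma)+O(\sigma^{2q})$. For small $\sigma>0$ and $z=(\zeta(\sigma),2)$, the following statements hold.*

*(a) $P_Z(z)=\gamma_q(s)$ with $s=\sigma+O(\sigma^{q+1})$. The $d$ gradients at this point are linearly independent, and all multipliers are positive.*

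*(b) The solution $\xi^+=\chi(\sigma)$ of (9) is the same for all $B$ satisfying (8), and extends analytically to $\sigma=0$. Its $u$-part lies in block $q$, its $t$-component is $1+O(\sigma^{2q})$, and*

$$\chi_{q,i}(\sigma)=\Big(1-\frac iq\Big)\sigma^i+O(\sigma^{i+1}),\qquad q\le i\le2q+1. \tag{10}$$

**Proof.** We omit the index $q$ on $\beta$, $\gamma$ and $t$.

(a) First we solve $\gamma'(s)^Tz=0$, that is, $\beta'(s)^T(\zeta(\sigma)-2\beta(s)/t(s))=0$. Substitute $s=\sigma\rho$ and divide by $\sigma^{2q-1}$. The left side becomes an analytic function $\Phi(\sigma,\rho)$ with

$$\Phi(0,\rho)=2q\rho^{q-1}(1-\rho^q),\qquad\Phi(\sigma,1)=O(\sigma^q).$$

The implicit function theorem gives an analytic solution $s=\sigma+O(\sigma^{q+1})$. Then $\beta(s)-\beta(\sigma)=O(\sigma^{2q})$. Since $\gamma$ lies on the unit sphere, the vector $v:=z-\gamma(s)$ satisfies

$$v\perp\gamma'(s),\qquad v=\gamma(s)+O(\sigma^{2q}). \tag{11}$$

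Write $v=a\gamma(s)+(\tilde v,0)$. By (11), $a=1+O(\sigma^{2q})$, $\tilde v=O(\sigma^{2q})$ and $\tilde v\perp\beta'(s)$. Lemma 5.2 gives $\tilde v=\sum_{j\ge1}\mu_j\nabla h_j(\beta(s))$ with $\mu_j=O(\sigma)$. Put $\mu_0:=0$, let $\bar\mu$ be the mean of $\mu_0,\dots,\mu_{d-1}$, and set

$$\lambda_j:=\frac ad+\frac{\mu_j-\bar\mu}{\eta}.$$

These numbers are positive for small $\sigma$. Since $\nabla g_j(\gamma(s))=\gamma(s)+\eta(\nabla h_j(\beta(s)),0)$ and $\sum_{j\geq 0}h_j=0$, we have $v=\sum_j\lambda_j\nabla g_j(\gamma(s))$. Therefore $P_Z(z)=\gamma(s)$.

If $\sum_jc_j\nabla g_j(\gamma(s))=0$, the $t$-component gives $\sum_jc_j=0$. Lemma 5.2 then gives $c_j=c_0$ for all $j$. Hence the gradients are independent.

(b) The space $T$ is the line spanned by $\gamma'=\gamma'(s)$. By (2),

$$P_Z'(z)=\frac{\gamma'\gamma'^T}{D},\qquad D:=\gamma'^T\Big(I+\sum_j\lambda_j\nabla^2g_j\Big)\gamma' .$$

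Differentiating $g_j(\gamma(s))=0$ twice gives $D=\|\gamma'\|^2-v^T\gamma''$. By (11) and $\gamma^T\gamma''=-\|\gamma'\|^2$,

$$D=2\|\gamma'\|^2+O(\sigma^{2q})=2q^2\sigma^{2q-2}(1+O(\sigma)).$$

Equation (9) forces $\xi^+=\gamma(s)+\tau\gamma'$ for some $\tau\in\mathbb R$. Then $B\xi^+$ lies in a block other than $q$, and so is orthogonal to $\gamma'$. Using $\gamma'^Tz=0$, we obtain

$$\tau=\frac{2t'(s)}{D}=\frac{-2q\sigma^{2q-1}(1+O(\sigma))}{2q^2\sigma^{2q-2}(1+O(\sigma))}=-\frac\sigma q+O(\sigma^2).$$

Numerator and denominator are analytic in $\sigma$ and do not involve $B$. Hence the same is true of $\tau$ and $\chi$. The expansions follow from $\chi_{q,i}=s^i+i\tau s^{i-1}$ and $t(s)+\tau t'(s)=1+O(\sigma^{2q})$. □

**Proof of Theorem 5.1.** We define $B$ one block at a time, together with curves $\zeta_q$ to which Lemma 5.3 applies. Let $\chi^q$ be the curve that the lemma associates with $\zeta_q$. It does not depend on $B$, so the construction is not circular.

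Let $\zeta_1(\sigma)$ have the single nonzero entry $2\sigma$ in position $(1,1)$. Then $\zeta_1=2\beta_1+O(\sigma^2)$.

Suppose that $\zeta_q$ has been defined and $q<K$. By (10), the function $\chi^q_{q,i}$ vanishes to order exactly $i$ for $q+1\le i\le2q+1$. Triangular elimination gives linear forms $\ell_i$ on block $q$ such that

$$\ell_i(\chi^q(\sigma))=\sigma^i+O(\sigma^{2q+2}),\qquad q+1\le i\le2q+1 .$$

For these $i$ define $(B\xi)_{q+1,i}:=2\epsilon_q^{\,i}\ell_i(\xi)$, and let the other two entries of block $q+1$ be zero. Choose $\epsilon_q>0$ so small that this part of $B$ has norm at most $\frac12$. Let $\zeta_{q+1}(\sigma)$ be the $u$-part of $B\chi^q(\sigma/\epsilon_q)$. It is analytic and equals $2\beta_{q+1}(\sigma)+O(\sigma^{2q+2})$, as required.

Finally, put $(B\xi)_{1,1}:=-\frac12u_{K,K+1}$, and let the other entries of block 1 and the $t$-component of $B\xi$ be zero. Distinct blocks are mapped into distinct blocks, so (8) holds. By (10),

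$$B\chi^K(\sigma)=(\zeta_1(\sigma'),0),\qquad\sigma'=\frac{\sigma^{K+1}}{4K}(1+O(\sigma)). \tag{12}$$

Now suppose that $z(x^k)=(\zeta_1(\sigma),2)$ with small $\sigma>0$. By (9) and Lemma 5.3,

$$x^{k+q}=\big(\chi^q(\sigma_q),\chi^q(\sigma_q)\big),\qquad\sigma_q:=\epsilon_1\cdots\epsilon_{q-1}\sigma,\qquad q=1,\dots,K .$$

In particular,

$$\|x^{k+q}-x^*\|\asymp\sigma^{q+1},\qquad q=1,\dots,K. \tag{13}$$

By (12), $z(x^{k+K})=(\zeta_1(\tilde\sigma),2)$ with $\tilde\sigma\asymp\sigma^{K+1}$ and $0<\tilde\sigma<\sigma$. The pattern therefore repeats indefinitely. After $j$ rounds the parameter $\sigma^{(j)}$ satisfies $\log(1/\sigma^{(j)})\asymp(K+1)^j$. Together with (13), this gives the asserted rate. Linear independence and strict complementarity hold at each step by Lemma 5.3 (a).

It remains to find $U$. Sequences of the above kind exist, because $z(\cdot)$ is onto. Let $\hat x$ be an iterate of one of them with $P_Z(z(\hat x))$ on $\gamma_K$. Linear independence and strict complementarity persist for $x$ near $\hat x$. So all $d$ constraints remain active, $P_Z(z(x))$ remains on $\gamma_K$, and $x^+$ depends continuously on $x$.

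The point $\xi^+$ lies on a tangent line of $\gamma_K$, so its $u$-part lies in block $K$. By the definition of $B$ and continuity, $z(x^+)=(\zeta_1(\sigma),2)$ for some small $\sigma>0$. The sequence starting at $x$ therefore follows the same pattern. The points $\hat x$ accumulate at $x^*$, and we let $U$ be the union of their neighbourhoods. □

**Remark 5.4** When $w=\xi$, iteration (9) is Newton's method for $\xi=P_Z(B\xi+2e)$. Hence the same slow sequences occur for the semismooth Newton method on the natural residual equation of a strongly monotone affine variational inequality over an intersection of ellipsoids. ◊

## 6 Final Remarks

Under the second-order condition, the guaranteed order of the Newton method of [10] is determined by how closely the tangent spaces of nearby edges of $X$ pass by the equilibrium. Constant rank is one way to control this distance, and definability is another. With convex quadratic constraints, a Slater point and a strongly monotone game, the method is always locally superlinearly convergent, but no fixed order above one is valid for the whole class, even along actual sequences.

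The sharpness statements of Section 4 concern the one-step estimate, whereas the sequences of Section 5 use a growing number of ellipsoids. We do not know whether R-orders arbitrarily close to one occur with a bounded number of ellipsoids, or whether some sequence on two ellipsoids has R-order exactly $3/2$.

## References

[1] J. Bolte, A. Daniilidis, and A.S. Lewis: *Tame functions are semismooth.* Mathematical Programming 117, 2009, pp. 5–19.

[2] V. Charisopoulos and D. Davis: *A superlinearly convergent subgradient method for sharp semismooth problems.* arXiv:2201.04611, 2022.

[3] R. Chen, J. Ma, and D. Sun: *On the p-order semismoothness of the metric projection onto slices of the positive semidefinite cone.* arXiv:2509.03977, 2025.

[4] D. Davis and D. Drusvyatskiy: *Conservative and semismooth derivatives are equivalent for semialgebraic maps.* arXiv:2102.08484, 2021.

[5] A. Dreves, A. von Heusinger, C. Kanzow, and M. Fukushima: *A globalized Newton method for the computation of normalized Nash equilibria.* Journal of Global Optimization 56, 2013, pp. 327–340.

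[6] L. van den Dries and C. Miller: *Geometric categories and o-minimal structures.* Duke Mathematical Journal 84, 1996, pp. 497–540.

[7] M. Fabian and D. Preiss: *On the Clarke's generalized Jacobian.* Rendiconti del Circolo Matematico di Palermo (2), Supplement 14, 1987, pp. 305–307.

[8] D. Fernández and M. Solodov: *Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems.* Mathematical Programming 125, 2010, pp. 47–73.

[9] H. Gfrerer and J.V. Outrata: *On a semismooth\* Newton method for solving generalized equations.* SIAM Journal on Optimization 31, 2021, pp. 489–517.

[10] A. von Heusinger, C. Kanzow, and M. Fukushima: *Newton's method for computing a normalized equilibrium in the generalized Nash game through fixed point formulation.* Preprint 286, University of Würzburg, 2009 (whose numbering we use); Mathematical Programming 132, 2012, pp. 99–123.

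[11] A.J. Hoffman: *On approximate solutions of systems of linear inequalities.* Journal of Research of the National Bureau of Standards 49, 1952, pp. 263–265.

[12] R. Janin: *Directional derivative of the marginal function in nonlinear programming.* Mathematical Programming Study 21, 1984, pp. 110–126.

[13] W. Li: *Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities.* SIAM Journal on Optimization 7, 1997, pp. 966–978.

[14] J.-S. Pang and D. Ralph: *Piecewise smoothness, local invertibility, and parametric analysis of normal maps.* Mathematics of Operations Research 21, 1996, pp. 401–426.

[15] J.B. Rosen: *Existence and uniqueness of equilibrium points for concave N-person games.* Econometrica 33, 1965, pp. 520–534.

[16] D. Sun, M. Fukushima, and L. Qi: *A computable generalized Hessian of the D-gap function and Newton-type methods for variational inequality problems.* In M.C. Ferris and J.-S. Pang (eds.): Complementarity and Variational Problems: State of the Art. SIAM, Philadelphia, 1997, pp. 452–472.

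[17] H. Whitney: *Tangents to an analytic variety.* Annals of Mathematics 81, 1965, pp. 496–549.
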